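# Testing Equality of Two Collections of Distributions up to Reindexing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given two unknown lists of $m$ distributions over $[n]$, we ask whether one is a reordering of the other or is far from every such reordering. We work in the query model of Levi, Ron and Rubinfeld, where the algorithm chooses which distribution to sample next.

For constant distance and $m\le n$, we show that the complexity is $n^{2/3}m^{1/3}$, up to a factor $m^{o(1)}\operatorname{polylog} n$. No assumption is made on the distributions. In particular, two lists of $n$ distributions can be compared with about as many samples as it takes to learn one distribution.

For $n\le m\le e^{cn}$, where $c$ is a small constant, we prove a lower bound of $\Omega(m^{2/3}n^{1/3})$. We match it, up to the same factor, when the distributions have bounded average $\chi^2$-divergence from their mean. Without that assumption we come within a further factor of $n^{1/9}$.

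**Key words and phrases:** property testing, collections of distributions, closeness testing, mixtures

## 1 Introduction

Deciding whether two unknown distributions over $[n]$ are equal is a basic problem in distribution testing. At constant distance it takes $\Theta(n^{2/3})$ samples [1, 4, 17]. Levi, Ron and Rubinfeld [15] extended the subject to collections of distributions. They studied whether the members of one collection are all equal, and whether they form few clusters.

We study the two-sample problem for collections. Suppose two groups of users each generate data, and we want to know whether the groups contain the same kinds of users in the same proportions. No correspondence between the groups is given. Comparing the pooled data does not answer the question, since very different groups can have the same average.

The problem contains closeness testing on two levels: we must compare distributions over $[n]$, and also distributions over about $m$ kinds of users. One might expect the two costs to multiply. We show that an adaptive algorithm can do polynomially better.

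### 1.1 Our contributions

#### 1.1.1 The problem

The distance between two lists $(D_1,\dots,D_m)$ and $(E_1,\dots,E_m)$ is
$$\min_{\pi}\ \frac1m\sum_{i=1}^m\|D_i-E_{\pi(i)}\|_1 ,$$
where $\pi$ ranges over permutations. A query names one of the $2m$ distributions and returns an independent sample from it. A tester must distinguish distance $0$ from distance greater than $\varepsilon$, with probability at least $2/3$.

Our algorithms apply more generally to two *populations*, that is, mixtures of at most $m$ distributions each, with arbitrary weights. One bound involves the *spread* of the input, which is defined in Section 2. The spread is at most one plus the average $\chi^2$-divergence of a member from the overall mean.

#### 1.1.2 Our algorithms

**Theorem 1.1.** *Let $F=2^{O(\sqrt{\log m\cdot\log\log(nm/\varepsilon)})}\operatorname{poly}(\log(nm),1/\varepsilon)$. Equality of two populations, each with at most $m$ distinct distributions over $[n]$, can be tested with*

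*(a) $F\cdot n^{2/3}m^{1/3}$ queries if $m\le n$;*

*(b) $F\cdot\chi\, m^{2/3}n^{1/3}$ queries if $m\ge n$ and the spread is at most a given $\chi\ge1$;*

*(c) $F\cdot m^{2/3}n^{4/9}$ queries if $m\ge n$, with no promise.*

Distinct distributions in the input may be arbitrarily close to each other.

#### 1.1.3 Almost matching lower bounds

**Theorem 1.2.** *Let $\varepsilon=1/20$ and let $n$ be sufficiently large. Every adaptive tester for two lists of length $m$ needs*

*(a) $\Omega(n^{2/3}m^{1/3})$ queries if $m\le n$;*

*(b) $\Omega(m^{2/3}n^{1/3})$ queries if $n\le m\le e^{cn}$, where $c>0$ is an absolute constant, even when the spread is promised to be at most $200$.*

#### 1.1.4 Implications of our results

We know of no earlier bounds stated for this problem. Standard tools give $\tilde O(mn^{2/3})$, by testing all pairs for closeness and looking for a perfect matching. They also give $\tilde O(m^{2/3}n)$, by learning each sampled member. For $m=n$ both bounds are $n^{5/3}$, whereas the true complexity is $n^{1+o(1)}$.

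The expression $\max\{n^{2/3}m^{1/3},m^{2/3}n^{1/3}\}$ is also the complexity of testing independence over $[m]\times[n]$ [8, 15], although $m$ and $n$ play very different roles here.

### 1.2 Other related work

Kumar, Pote and Scarlett [14] recover a partition of many distributions into a constant number of separated clusters. They sample an exemplar heavily and the other distributions lightly, building on likelihood-free testing [11], and a term of the form $n^{2/3}m^{1/3}$ appears in their bounds. We use the same asymmetry, but there may be $m$ clusters and no separation.

Related equality problems have been studied for graphs [10] and for distributions over long strings whose coordinates can be read [12]. Mixtures observed through groups of samples are studied in [16, 18], with the goals of learning and identifiability.

We borrow several tools:

- masking by heavy elements [1, 15, 17];
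- splitting of domain elements [8];
- closeness statistics with unequal sample sizes [2];
- pairwise selection among hypotheses [7];
- the symmetry of random samples in nearest-neighbor search [5];
- hashing by Gaussian projections [6].

### 1.3 Open problems and further research

For $m>n$ and unbounded spread, our bounds leave a gap of up to $n^{1/9}$, in addition to $F$. We do not know whether $F$ can be made polylogarithmic, and we have not optimized the dependence on $\varepsilon$. We do not treat the sampling model of [15].

### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 prove the two parts of Theorem 1.2. Section 5 develops a comparison procedure, which Section 6 uses to prove Theorem 1.1.

## 2 Preliminaries

A *population* is a finitely supported probability measure on the distributions over $[n]$. The points of its support are its *atoms*. An algorithm may draw an *item* from a population and then request samples from that item. We identify an item $x$ with its distribution $(x_e)_{e\in[n]}$. A list gives a population by choosing a uniform index, and we call its members *rows*.

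The distance $W(\mu,\nu)$ between two populations is the minimum of $\mathbb E\|x-y\|_1$ over couplings of $x\sim\mu$ and $y\sim\nu$. For lists it equals the distance in Section 1.1.1.

We write $\omega=(\mu+\nu)/2$ and $\bar\omega=\mathbb E_{x\sim\omega}\,x$. An item drawn from $\omega$ has *color* $+1$ if it came from $\mu$, and $-1$ otherwise. The *spread* is
$$\mathbb E_{x\sim\omega}\sum_e\frac{x_e^2}{\bar\omega_e+1/n}.$$
We omit rounding when it affects only constant factors.

## 3 A lower bound for large domains

In this section we prove Theorem 1.2(a). Let $h=c_0n^{2/3}m^{1/3}\le n$, for a small constant $c_0$.

### 3.1 The construction

Create $\operatorname{Poi}(h)$ *common tokens*, each of weight $1/h$. A *source* has in addition $\operatorname{Poi}(n)$ *private tokens*, each of weight $1/n$. Every token is assigned an independent uniform element of $[n]$. A source generates a sample by choosing, in proportion to weight, a common token or one of its private tokens, and reporting that token's element.

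In the NO case the $2m$ rows have distinct sources. In the case YES$_\pi$, the rows $D_i$ and $E_{\pi(i)}$ share a source, and we call them *partners*. We choose $\pi$ uniformly.

Fix two sources. Each element, independently and with probability at least $(1-e^{-1})e^{-2}>0.085$, receives a private token of the first source and no token available to the second. So with probability $1-o(1)$, every pair of sources has at least $0.08n$ such elements, and every source has total weight in $[1/2,3]$. All pairwise distances then exceed $1/20$, and so does the distance between the NO lists.

### 3.2 Proof of Theorem 1.2(a)

Show the tester the tokens themselves, named in order of first appearance. It can assign elements to them on its own.

Let the tester watch one row at a time in continuous time, with each token of that row arriving at a rate equal to its weight. With probability $1-o(1)$, watching for total time $h$ suffices to answer $h/4$ queries.

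If two marked point processes have conditional intensities $\lambda$ and $\lambda'$, the likelihood formula for point processes [3] gives
$$D_{\rm KL}=\mathbb E\int\sum_{\rm marks}\Big(\lambda\ln\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\le\mathbb E\int\sum_{\rm marks}\frac{(\lambda-\lambda')^2}{\lambda'}.\tag{3.1}$$
The expectation is under the first process. We take NO as the first process and YES$_\pi$ as the second.

Consider a time $T\le h$. Let $T_i$ be the time spent so far on row $i$, let $i'$ denote the partner of $i$, and let $j$ be the row now being watched.

Take a token that has appeared $N$ times. Its likelihood weight as a common token is $h^{1-N}e^{-T/h}$. If all its appearances were in rows of one source, watched for total time $T^*$, then its weight as a private token is $n^{1-N}e^{-T^*/n}$. Otherwise that weight is zero.

The token counts are Poisson, so the likelihood factorizes over tokens. The posterior odds that the token is private are therefore the ratio $o$ of these two weights, and $o\le e(h/n)^{N-1}$. The token's intensity is
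$$\frac{1/h+(o/n)\,\mathbf 1[\text{that source serves row }j]}{1+o}\ \ge\ \frac1{4h}.$$
This expression is $(1/h)$-Lipschitz in $o$. Hence the intensities under NO and YES$_\pi$ differ by

- at most $eT_{i'}/(nh)+\mathbf 1[j=i']/n$, if the token was seen only in row $i$;
- at most $e/n$, if it was seen in exactly two rows and they are partners;
- zero otherwise.

New tokens arrive with intensity $e^{-T/h}+e^{-T^*/n}\in[1/e,2]$, where $T^*$ refers to the source of row $j$. The two values of this intensity differ by at most $T_{j'}/n$.

Under NO, the history is independent of $\pi$. Averaging over $\pi$, we have $\mathbb E\,T_{i'}^2\le h^2/m$, and two given rows are partners with probability at most $1/m$. So each old token contributes $O(h/(mn^2))$ to the integrand in (3.1), and new tokens contribute $O(h^2/(mn^2))$. The expected number of old tokens is at most $2h$. Thus
$$\mathbb E_\pi\,D_{\rm KL}(\mathrm{NO}\,\|\,\mathrm{YES}_\pi)=O\!\left(\frac{h^3}{mn^2}\right)=O(c_0^3).$$
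By convexity and Pinsker's inequality, $h/4$ queries do not suffice when $c_0$ is small. ∎

## 4 A lower bound for long lists

In this section we prove Theorem 1.2(b). Let $C$ be a large constant, and let $c_0$ be sufficiently small in terms of $C$. We consider testers making $s$ queries, where
$$s=c_0m^{2/3}n^{1/3},\qquad g=Cs,\qquad q=\lfloor m/(4g)\rfloor,\qquad p=8s/m.$$

**A high-level discussion.** The masking now takes place among the rows. Sources that occur many times in both lists produce about $s/n$ discovered coincidences between rows. The sources on which the lists may differ produce about $s^2/(mn)$. For our choice of $s$, the second number is smaller than the fluctuations of the first. The main work is to show that adaptivity does not change this.

### 4.1 The construction

A source is now uniform on $n$ tokens of its own. As before, each token is assigned an independent uniform element of $[n]$. In both cases there are $\operatorname{Poi}(g)$ *heavy* sources, each with $q$ rows in each list. The remaining sources are *light*:

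- YES: $\operatorname{Poi}(m/4)$ sources have one row in each list.
- NO: $\operatorname{Poi}(m/8)$ sources have two rows in the first list, and another $\operatorname{Poi}(m/8)$ have two rows in the second.

In both cases the length of a list has mean $m_0=gq+m/4\in[3m/8,m/2]$ and variance $O(m^2/g)$. So it is at most $m$ with probability $1-o(1)$. Pad each list to length $m$ with copies of the uniform distribution, and shuffle it.

The YES lists are equal up to order. By the bounded differences inequality, a source is at distance at least $0.4$ from any other given source, and from the uniform distribution, except with probability $e^{-\Omega(n)}$. In the NO case, with probability $1-o(1)$, at least $m/5$ rows of the first list have sources absent from the second. For $m\le e^{cn}$ the NO lists are therefore $1/20$-far with probability $1-o(1)$.

Every row $x$ satisfies $\mathbb E\,n\|x\|_2^2\le2$. Hence the spread is at most $200$ with probability at least $0.99$.

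### 4.2 Reduction to a random partition

Because of the shuffle, we may assume that the tester touches only the first $s$ rows of each list. Tell it which of these are padding.

If the unpadded length is $m'$, this pattern is a sample without replacement. By the chain rule for KL divergence, its law is within total variation distance $O(\sqrt s\,(|m'-m_0|+1)/m)$ of the law for length $\lfloor m_0\rfloor$. The expectation of this bound is $O(C^{-1/2})$. At that cost we may treat the pattern as independent of everything else.

Order the unpadded rows by independent uniform marks in $[0,1]$, and call a row *visible* if its mark is at most $p$. With probability $1-o(1)$, the numbers $N_1,N_2$ of visible rows in the two lists lie in $[s,5s]$. So it suffices to consider a tester that knows $(N_1,N_2)$ and queries only visible rows.

Say that a source has type $(\alpha,\beta)$ if it has $\alpha$ visible rows in the first list and $\beta$ in the second. The numbers of sources of the various types are independent Poisson variables. Let $\lambda_\theta(\alpha,\beta)$ interpolate linearly between their means under YES ($\theta=0$) and NO ($\theta=1$). The derivative $\dot\lambda$ vanishes except for
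$$\dot\lambda(2,0)=\dot\lambda(0,2)=mp^2/8,\qquad\dot\lambda(1,1)=-mp^2/4.$$
Heavy sources contribute $\Omega(gq^2p^2)$ to each of these three means. So $|\dot\lambda|/\lambda_\theta\le\eta$ for some $\eta=O(g/m)$.

**Lemma 4.1.** *The laws of $(N_1,N_2)$ under YES and NO are at total variation distance $O(s/m)$.*

*Proof.* Let $Q_\theta$ be the law of $(N_1,N_2)$, and let $U_1,U_2$ be the shifts in the two coordinates. Then $\dot Q_\theta=(mp^2/8)(U_1-U_2)^2Q_\theta$.

Each coordinate contains an independent Poisson summand of mean $\Omega(s)$, coming from the sources with one visible row. Shifting $\operatorname{Poi}(\lambda)$ by one changes it by at most $\lambda^{-1/2}$ in $\ell_1$. Splitting each summand into two halves gives $\|(U_1-U_2)^2Q_\theta\|_1=O(1/s)$. Integrating over $\theta$ proves the lemma. ∎

From now on we condition on $N_1,N_2\le5s$. The partition of the visible rows by source has probability proportional to $\prod_Bw(B)$, where a block of type $(\alpha,\beta)$ has weight $w=\alpha!\,\beta!\,\lambda_\theta(\alpha,\beta)$.

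The heavy part of this weight is
$$g(1-p)^{2q}\,(q)_\alpha(q)_\beta\,\big(p/(1-p)\big)^{\alpha+\beta},$$
where $(q)_\alpha$ is the falling factorial. For blocks with at least two rows it is at least half of $w$. Also $(1-p)^{2q}\ge1/2$. So for disjoint nonempty sets $B_1,\dots,B_r$,
$$w(B_1\cup\dots\cup B_r)\le2\,(2/g)^{r-1}\prod_iw(B_i).\tag{4.1}$$

### 4.3 Proof of Theorem 1.2(b)

Again show the tester the tokens, named in order of first appearance. A *component* $v$ is a maximal set of rows known to share a source. Let $t_v$ be the number of distinct tokens seen in it.

Let a query to $v$ return a uniform token of its source among those not yet seen in $v$. Such queries can simulate ordinary ones. Each query either returns a new token or merges $v$ with another component.

Given the transcript, the posterior on partitions of the set $V$ of components is proportional to $\prod_Bw(\cup B)\,\psi(B)$. Here
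$$\psi(B)=(n)_{\sum_{v\in B}t_v}\Big/\prod_{v\in B}(n)_{t_v}$$
is the probability that independent uniform subsets of $[n]$ of sizes $t_v$ are disjoint. Comparing each partition that contains $B$ with the one in which $B$ is split into its components, (4.1) gives
$$\Pr[B\text{ is a block}]\le2\,(2/g)^{|B|-1}\psi(B).\tag{4.2}$$

Let $S$ be the sum of $\dot\lambda/\lambda_\theta$ over the blocks, and let $M(V)$ be its posterior mean. Define $M$ by the same formula for every subset of $V$.

**Lemma 4.2.** *For $v\in V$, we have $|M(V)-M(V\setminus\{v\})|\le2\eta$.*

*Proof.* We use induction on $|V|$. Since $|V|\le10s$ and $C$ is large, (4.2) gives $\sum_{B\ni v}(|B|-1)\Pr[B]\le1/2$.

Condition on the block $B$ of $v$. It contributes at most $\eta$ in absolute value, and the other blocks contribute $M(V\setminus B)$ in expectation. By induction, $M(V\setminus B)$ is within $2\eta(|B|-1)$ of $M(V\setminus\{v\})$. Averaging over $B$ proves the lemma. ∎

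A query replaces at most two components by one, so it changes $M$ by at most $6\eta$. Only one of its outcomes is not a merge. The conditional variance of the change is therefore $O(\eta^2)\Pr[\text{merge}]$.

If $v,v'\in B$ and $t_{v'}\ge1$, then $\psi(B)\le(n-t_v)/n$. So by (4.2), a query to $v$ satisfies
$$\Pr[\text{merge}]\le\sum_{v'\ne v}O\!\left(\frac{n-t_v}{gn}\right)\frac{t_{v'}}{n-t_v}=O\!\left(\frac s{gn}\right).$$

The successive values of $M$ form a martingale. The variance of its final value is the Fisher information $I(\theta)$ of the transcript. Hence
$$I(\theta)=O\!\left(\frac{\eta^2s^2}{gn}\right)=O\!\left(\frac{gs^2}{m^2n}\right)=O(Cc_0^3).$$
The total variation distance between the transcripts at $\theta=0$ and $\theta=1$ is at most $\int_0^1\sqrt{I(\theta)}\,d\theta$. Together with Lemma 4.1, this proves the theorem. ∎

## 5 Comparing distributions without learning them

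From now on $L$ is a sufficiently large constant multiple of $\log(nm/\varepsilon)$. We call a probability *negligible* if it is $e^{-\Omega(L)}$. The domain will have at most $2n$ elements.

### 5.1 A family of metrics

For $1\le u\le n$ let $\varphi(v)=\sqrt{v+1/u}-\sqrt{1/u}$, applied coordinatewise. Define
$$d_u(x,y)=\|\varphi(x)-\varphi(y)\|_2,\qquad\kappa_u(x)=d_u(x,0)^2\le1,\qquad\rho_u=\sqrt{n/u}\;d_u.$$
Then
$$\rho_u(x,y)^2=n\sum_e\frac{(x_e-y_e)^2}{(\sqrt{1+ux_e}+\sqrt{1+uy_e})^2}.$$
So $\rho_u$ increases as $u$ decreases. The denominators are at least $4$ and sum to at most $12n$, which gives
$$\tfrac14\|x-y\|_1\le\rho_u(x,y)\le\sqrt n\,\|x-y\|_2.\tag{5.1}$$
We also use the inequalities $\varphi(v)\le\sqrt u\,v/2$ and $v\min(1,uv)\le6\varphi(v)^2$.

### 5.2 Two statistics

Fix $x,z,y$ and parameters $(B,t)$. We allow $z=0$. Take $B$ independent samples of size $\operatorname{Poi}(u)$ from each of $x$ and $z$, with counts $N^i_x(e)$ and $N^i_z(e)$. Writing $H(N)=\sum_{r=1}^N1/r$, set
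$$\hat f(e)=\frac1B\sum_{i=1}^B\big(H(N^i_x(e))-H(N^i_z(e))\big).$$
Let $X$ be $1/t$ times the sum of $\hat f$ over a fresh sample of size $\operatorname{Poi}(t)$ from $x$. Define $Z$ and $Y$ in the same way from $z$ and $y$.

The *gap* is $(X-Z)/2$, and the *score* is $Y-(X+Z)/2$. Exchanging $x$ and $z$ preserves the gap and negates the score.

**Lemma 5.1.** *Let $d=d_u(x,z)$. The gap has mean in $[d^2,4Ld^2]$ and variance*
$$O(L^2)\left(\frac{d^2}t+\frac{d^2}{Bu}+\frac{d^4}B+\frac{\kappa_u(x)}{Bt}\right).$$
*If $d_u(x,y)\le d/(24L)$, then the score has mean at least $d^2/2$ and obeys the same variance bound.*

*Proof.* For the gap, take $y=x$ in what follows. In a given coordinate, let $\alpha,\beta,\gamma$ be the square roots of $x_e+1/u$, $z_e+1/u$ and $y_e+1/u$. Let $f=\mathbb E\hat f$.

The derivative of $\lambda\mapsto\mathbb E\,H(\operatorname{Poi}(\lambda))$ is $(1-e^{-\lambda})/\lambda$, which lies between $1/(1+\lambda)$ and $2/(1+\lambda)$. So $f(e)$ lies between $2\ln(\alpha/\beta)$ and $4\ln(\alpha/\beta)$. It follows that
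$$\frac{2|\alpha-\beta|}{\max(\alpha,\beta)}\le|f(e)|\le\frac{4L|\alpha-\beta|}{\max(\alpha,\beta)}.\tag{5.2}$$

The mean gap is $\frac12\sum_e(\alpha^2-\beta^2)f(e)$, which lies in $[d^2,4Ld^2]$ by (5.2). The mean score equals the mean gap plus $\langle y-x,f\rangle$. With $d'=d_u(x,y)$,
$$|\langle y-x,f\rangle|\le\sum_e|\gamma-\alpha|\,(2\alpha+|\gamma-\alpha|)\,|f(e)|\le8Ldd'+4Ld'^2\le d^2/2.$$

For $N\sim\operatorname{Poi}(\lambda)$, the Poisson Poincaré inequality [13] gives
$$\operatorname{Var}H(N)\le\lambda\,\mathbb E(N+1)^{-2}\le V(\lambda):=\min(\lambda,2/\lambda).$$
Thus $\operatorname{Var}\hat f(e)\le(V(ux_e)+V(uz_e))/B$, and the coordinates of $\hat f$ are independent.

Given $\hat f$, either statistic has variance at most $t^{-1}\sum_e(x_e+y_e+z_e)\hat f(e)^2$. We bound the expectation of this in two parts.

- By (5.2) and $y_e\le2\alpha^2+2(\gamma-\alpha)^2$, the terms $f(e)^2$ contribute $O(L^2d^2/t)$.
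- Since $v\min(1,uv')\le v\min(1,uv)+v'\min(1,uv')$, the terms $\operatorname{Var}\hat f(e)$ contribute $O(\kappa_u(x)+\kappa_u(y)+\kappa_u(z))/(Bt)$. By the triangle inequality this is $O(\kappa_u(x)+d^2)/(Bt)$.

It remains to bound the variance of the conditional mean. Let $\Delta=|\alpha-\beta|+|\alpha-\gamma|$. Any two of $x_e,y_e,z_e$ differ by at most $2\Delta(\alpha+\Delta)$, and also by at most $2\Delta(\beta+\Delta)$. Moreover $\alpha^2V(ux_e)$ and $\beta^2V(uz_e)$ are $O(1/u)$. So each coordinate contributes $O(\Delta^2/u+\Delta^4)/B$, for a total of $O(d^2/u+d^4)/B$. ∎

**Definition 5.2.** The parameters $(B,t)$ *resolve* $\tau$ at $x$ if
$$B\ge L^3,\qquad\min(t,Bu)\ge L^3/\tau,\qquad Bt\ge L^3\kappa_u(x)/\tau^2.$$
A *gap test with threshold $\tau$* computes $L$ independent gaps. It says *far* if their median is at least $\tau/4$, and *near* otherwise.

For resolving parameters, the variance in Lemma 5.1 is $O(\max(d^2,\tau)^2/L)$. So, except with negligible probability,
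$$\textit{near}\ \Rightarrow\ d^2<\tau,\qquad\qquad\textit{far}\ \Rightarrow\ d^2>\tau/(50L).\tag{5.3}$$
Also, if $d^2\ge\tau$ and $d_u(x,y)\le d/(24L)$, then the score is positive with probability at least $0.99$.

## 6 An algorithm for testing equality in the query model

**A high-level discussion.** We give each item a random label, in a way that ignores its color, so that items with the same label are close. If $\mu=\nu$, color and label are independent. If the populations are far apart, items with equal labels tend to have equal colors.

Labels are expensive, so we compute them for a few *probes* and then search for other items with the same label. The search has stages. In stage $j$ a probe $x$ meets $P_j$ random *pivots*. If one of them is close to $x$, that pivot is its label. Otherwise we keep only the candidates that prefer $x$ to every pivot.

By symmetry, about a $1/P_j$ fraction of the candidates survives, whatever the geometry of the population. The survivors can then be sampled more heavily. This lets the next stage use more pivots, with fewer samples from each.

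### 6.1 Parameters and conventions

Let $k=\max\{1,\lceil\sqrt{\log m/\log L}\,\rceil\}$, $\Lambda=b^{1/k}$ and $P_j=\Lambda^j$ for $0\le j\le k$. The value of $b$ and the other parameters depend on the part of Theorem 1.1.

| part | $\sigma$ | $b$ | $h$ | $u_j$ | $t_j$ |
|---|---|---|---|---|---|
| (a) | $n^{2/3}m^{1/3}$ | $m$ | $\sigma$ | $\sigma/P_j$ | $n^2/(hu_j)$ |
| (b) | $m^{2/3}n^{1/3}$ | $\sigma$ | $n$ | $\min(n,\sigma/P_j)$ | $n/u_j$ |
| (c) | $m^{2/3}n^{4/9}$ | $\sigma$ | $n$ | $\max(n^{2/3},\min(n,\sigma/P_j))$ | $n^2/u_j^2$ |

In part (a) we first multiply $m$ and $n$ by the same factor $O(1/\varepsilon)$, so that $\omega$ has at most $10^{-4}\varepsilon m$ atoms. In part (c) we assume $m\ge n^{4/3}$. For smaller $m$, part (a) applied with domain size $m$ already gives the claim.

Let $a=(m/b)^2$. In all three parts,
$$\sqrt m\le b\le\min(m,\sigma),\qquad1\le u_j,t_j\le h\le\min(n,\sigma/a),\qquad u_jt_j\ge n,\qquad h^2u_j\ge n^2,\tag{6.1}$$
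and, for each $j$,
$$t_j=1\quad\text{or}\quad bt_j/P_j\le\sigma/a.\tag{6.2}$$
Set
$$r_j=\varepsilon L^{-2j},\qquad\tau_j=r_j^2u_j/n,\qquad R=L^6/r_k^2,\qquad K=\Lambda L^5/\varepsilon^2,$$
and write $\rho_j$ for $\rho_{u_j}$. The notation $O^*$ hides factors $(KR)^{O(1)}$. These are of the form $F$ in Theorem 1.1.

By (6.1), the *deep* parameters $(Rh/u_j,\,Rh)$ resolve every threshold $\tau\ge\tau_j$ at every $x$. A deep gap test costs $O^*(h)$ queries.

**Splitting.** Following [8], draw $h$ samples from $\bar\omega$, and split each element that appears $N$ times into $N+1$ equal parts. This preserves $\ell_1$ distances and leaves at most $2n$ elements. Except with negligible probability, $N+1\ge(1+h\bar\omega_e)/L$ for every element $e$. So after splitting,
$$\|\bar\omega\|_\infty\le L/h,\qquad\text{and in part (b),}\qquad\mathbb E_{x\sim\omega}\|x\|_2^2\le L\chi/n.\tag{6.3}$$

**Shared data.** For each $1\le j\le k$ we draw $P_j$ independent pivots from $\omega$. Every item has a separate stream of samples for each stage, role and repetition. A procedure reads initial segments of these streams, so comparing an item with many others costs only the longest segment read.

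The *shared data* consist of the splitting, the pivots with their streams, and the hash function of Section 6.3.

**Errors.** Each test depends only on the distributions involved and on their designated streams. There are polynomially many tests that could be called. By a union bound we may assume that none of them errs, even though streams are reused and calls are adaptive.

We make the same assumption about two facts concerning the pivots. They apply to the polynomially many balls around atoms that appear below, and each fails with negligible probability.

- A ball of mass at least $L/P_j$ contains a pivot of stage $j$.
- A ball of mass $p$ contains $O(L+pP_j)$ pivots of stage $j$.

### 6.2 Filters

Call $x$ *$j$-isolated* if every pivot $z$ of stage $j$ satisfies $\rho_j(x,z)>r_j/\sqrt{50L}$. For such an $x$, the $\rho_j$-ball of radius $r_j/\sqrt{50L}$ has mass at most $L/P_j$.

> **Algorithm 1: Filter $j$ of an item $x$, applied to an item $y$.** Write $u=u_j$ and $t=t_j$.
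>
> 1. (Done once for $x$.) Let $\kappa_0=tu^2/n^2$. Run deep gap tests on $(x,0)$ with those thresholds $\kappa_0,2\kappa_0,4\kappa_0,\dots$ that are less than $1$. Let $\hat\kappa$ be the first threshold that gives *near*, or $1$ if there is none. Let $\lambda=\hat\kappa/\kappa_0$.
> 2. If $\lambda u\le t$, run a gap test on $(x,y)$ with threshold $\tau_j/(50L)$ and parameters $(Rt/u,Rt)$. Pass $y$ if and only if it says *near*.
> 3. Otherwise, play $L$ independent rounds against each pivot $z$ of stage $j$. Pass $y$ if and only if $x$ wins at least $3L/4$ rounds against every pivot. A round goes as follows.
>    - Run a gap test on $(x,z)$ with threshold $\hat\kappa/(400L)$ and the *coarse* parameters $(R,\,R\min(u,t))$.
>    - If it says *far*, compute the score of $y$ with the coarse parameters. Otherwise use the *fine* parameters $(R\lambda,Rt)$.
>    - The item $x$ wins if the score is positive.

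By (5.3),
$$\kappa_u(x)\le\hat\kappa,\qquad\text{and}\qquad\kappa_u(x)\ge\hat\kappa/(100L)\ \text{ if }\lambda>1.\tag{6.4}$$

We check that the parameters are sufficient.

- The parameters in Step 2, and the fine parameters in Step 3, have product at least $R^2\lambda t=R^2\hat\kappa n^2/u^2$. Both have $B\ge R$ and $Bu\ge Rt\ge Rn/u$. So they resolve $\tau_j/(50L)$.
- In Step 3 we have $\min(u,t)\,\hat\kappa\ge t\kappa_0\ge1$. So the coarse parameters resolve $\hat\kappa/(20000L^2)$.

**Lemma 6.1.**

*(i) If $x$ is $j$-isolated and $\rho_j(x,y)\le2r_{j+1}$, then $y$ passes filter $j$ of $x$, except with negligible probability.*

*(ii) Let $x,y\sim\omega$ be independent of each other and of the pivots of stage $j$. The probability that $x$ is $j$-isolated and $y$ passes is $O(L/P_j)$.*

*Proof.* (i) In Step 2 this follows from (5.3), because $2r_{j+1}\le r_j/(50L)$.

In Step 3, isolation gives $d_u(x,z)^2\ge\tau_j/(50L)$ and $d_u(x,y)\le d_u(x,z)/(24L)$. If a round uses the coarse parameters for the score, then also $d_u(x,z)^2\ge\hat\kappa/(20000L^2)$, by (5.3). In either case the parameters resolve $d_u(x,z)^2$. So $x$ wins each round with probability at least $0.98$, and a Chernoff bound finishes the proof.

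(ii) In Step 2, a passing $y$ lies in the ball of radius $r_j/\sqrt{50L}$ around $x$. This ball has mass at most $L/P_j$.

For Step 3, fix the distribution $y$ and one of the $O(L)$ possible values of $\hat\kappa$. Let $Q(x,z)$ be the probability that $x$ wins a round against $z$ with this value. The gap is symmetric and the score is antisymmetric, so $Q(x,z)+Q(z,x)\le1$.

Except with negligible probability, $y$ passes only if $Q(x,z)>1/2$ for every pivot $z$. Among $x$ and the $P_j$ pivots, at most one item has this property against all the others. These items are exchangeable, so $x$ has it with probability at most $1/(P_j+1)$. Summing over the values of $\hat\kappa$ gives the claim. ∎

**Lemma 6.2.** *In part (a), filter $j$ reads $O^*(\sigma)$ samples in total from $x$ and the pivots of stage $j$, however many items it is applied to.*

*Proof.* We have $\lambda u=\hat\kappa h\le h$ and $t\le h$, so $x$ is read $O^*(h)$ times. Coarse computations cost $O^*(P_ju)=O^*(\sigma)$. So do fine computations when $\lambda=1$.

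Suppose $\lambda>1$. By (5.3) and (6.4), fine parameters are used only for pivots with $d_u(x,z)^2\le\kappa_u(x)/4$. These satisfy $\langle\varphi(x),\varphi(z)\rangle\ge\kappa_u(x)/2$. On the other hand, by (6.3),
$$\mathbb E_{z\sim\omega}\langle\varphi(x),\varphi(z)\rangle\le\frac u4\langle x,\bar\omega\rangle\le\frac{Lu}{4h}.$$
By Markov's inequality and (6.4), such $z$ have mass at most $50L^2/\lambda$. So there are $O(L+L^2P_j/\lambda)$ such pivots. Each costs $O^*(\lambda u)$, for a total of $O^*(h+P_ju)=O^*(\sigma)$. ∎

### 6.3 Labels

In parts (b) and (c), some items are close to no pivot, and we label them by hashing. Let $w=r_{k+1}/(12\sqrt n)$. Choose independent standard Gaussian vectors $g_1,\dots,g_L$ indexed by the domain, and independent uniform shifts $\xi_1,\dots,\xi_L\in[0,w]$. The *hash* of $x$ is
$$\Big(\big\lfloor(\langle g_i,x\rangle+\xi_i)/w\big\rfloor\Big)_{i\le L}.$$

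Except with negligible probability, all entries of the $g_i$ are $O(\sqrt L)$. Likewise, any two atoms with $\|x-y\|_2\ge12w$ satisfy $|\langle g_i,x-y\rangle|>3w$ for some $i$.

> **Algorithm 2: The label of an item $x$.**
>
> 1. For $j=1,\dots,k$:
>    - Apply filters $1,\dots,j-1$ of $x$ to the pivots of stage $j$, discarding a pivot as soon as it fails. If more than $KP_j/P_i$ pivots survive some filter $i$, return $\bot$.
>    - Run a deep gap test, with $u=u_j$ and threshold $\tau_j$, between $x$ and each survivor. If one says *near*, return the first such pivot as a label of *level* $j$.
>    - Otherwise set up filter $j$. In part (b), return $\bot$ if $\lambda>\chi L^4/\varepsilon$.
> 2. In part (a), return $\bot$. Otherwise estimate each $\langle g_i,x\rangle$ to within $\varepsilon w/L^2$, using $O^*(n)$ samples. Return the hash computed from these estimates as a label of *level* $k+1$.

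**Lemma 6.3.** *If no test or estimate errs, then the following hold.*

*(i) An item that sets up filter $j$ is $j$-isolated.*

*(ii) If $x$ and $y$ have the same label of level $j$, then $\rho_i(x,y)\le2r_j$ for all $i<j$, and $y$ passes filters $1,\dots,j-1$ of $x$.*

*Proof.* (i) We use induction on $j$. Let $z$ be a pivot of stage $j$ with $\rho_j(x,z)\le r_j/\sqrt{50L}$. Since $\rho_i\le\rho_j$ for $i<j$, it passes all earlier filters, by Lemma 6.1(i). Its deep test would say *near*, so the procedure stops before setting up filter $j$.

(ii) For $j\le k$, both items are within $r_j$ of one pivot in the metric $\rho_j$. For $j=k+1$, all their projections agree to within $3w$, so $\|x-y\|_2<12w$, and we apply (5.1). The last claim follows from Lemma 6.1(i). ∎

Given the shared data, independent items receive independent labels, and the law of an item's label depends only on its distribution. For a label $\ell$, let $p_\ell$ be its probability under $\omega$. Let $\delta_\ell$ be half the difference between its probabilities under $\mu$ and $\nu$. Set $P_{k+1}=2m$, and define
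$$S_j=\sum_{\ell\text{ of level }j}\delta_\ell^2,\qquad S_j^0=\frac{\varepsilon^2}{64(k+1)^2P_j}.$$

**Lemma 6.4.** *If $\mu=\nu$, then every $S_j$ is zero. In general, with probability at least $0.98$ over the shared data:*

*(i) every label $\ell$ of level $j$ has $p_\ell\le2L/P_{j-1}$;*

*(ii) if $W(\mu,\nu)>\varepsilon$, then $S_j\ge S_j^0$ for some $j$.*

*Proof.* The first statement holds because labeling ignores color.

(i) This is trivial for $j=1$. For $j\ge2$, Lemma 6.3 shows that all items receiving $\ell$ without error lie in a $\rho_{j-1}$-ball of radius $2r_j\le r_{j-1}/\sqrt{50L}$ around a $(j-1)$-isolated atom. This ball has mass at most $L/P_{j-1}$. By Markov's inequality, the conditional probability of an error is negligible, except for a negligible fraction of the shared data.

(ii) Call a label *regular* if it is a pivot or the exact hash of an atom. Take that pivot, or one such atom, as its *center*. There are at most $P_j$ regular labels of level $j$. By (5.1), an item that receives a regular label without error is within $\varepsilon/8$ of its center in $\ell_1$.

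Let $\beta$ be the probability, given the shared data, that an item from $\omega$ does not receive a regular label without error. We bound the contributions to $\mathbb E\beta$.

- Too many pivots survive a filter. By Lemma 6.1(ii) and Markov's inequality, this has probability $O(k^2L/K)$.
- In part (b), $\lambda$ is too large. By (6.4), $\lambda>1$ implies $\lambda\le25Ln\|x\|_2^2$. So by (6.3) this has probability $O(\varepsilon/L^2)$.
- In part (a), Step 2 is reached. Then the item's atom is not among the $m$ pivots of stage $k$. This has probability at most $\sum_x\omega(x)(1-\omega(x))^m\le10^{-4}\varepsilon$.
- The estimated hash differs from the exact one. Because of the random shifts, this has probability $O(\varepsilon/L)$.

Thus $\mathbb E\beta\le\varepsilon/2000$, and $\beta\le\varepsilon/16$ with probability at least $0.99$.

Move every item with a regular label to its center, and every other item to one fixed distribution. This moves $\mu$ and $\nu$ by at most $\varepsilon/4+4\beta\le\varepsilon/2$ in total. The two resulting populations are at distance at most $4\sum_{\ell\text{ regular}}|\delta_\ell|$. Hence $\sum_{\ell\text{ regular}}|\delta_\ell|\ge\varepsilon/8$. Some level accounts for a $1/(k+1)$ fraction of this sum, and the Cauchy–Schwarz inequality gives (ii). ∎

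### 6.4 Proof of Theorem 1.1

> **Algorithm 3: The tester.** For $j=1,\dots,k+1$:
>
> 1. Draw $A=Ka$ probes and $A_j'=KP_{j-1}$ candidates independently from $\omega$. Label the probes.
> 2. For each probe of level $j$, apply its filters $1,\dots,j-1$ to the candidates, discarding a candidate as soon as it fails. Label the survivors.
> 3. For each probe and each of its survivors that has the same label, take the product of their colors. Let $Z_j$ be the sum of these products divided by $AA_j'$.
> 4. If $Z_j\ge S_j^0/2$, REJECT.
>
> If no level rejects, ACCEPT.

**Correctness.** Imagine labeling all the candidates. By Lemma 6.3(ii), the filters miss no pair with a common label of level $j$. So we may analyze the statistic computed from all pairs.

Given the shared data, this is a two-sample U-statistic with mean $S_j$. Summing over labels of level $j$, and using Lemma 6.4(i),
$$\operatorname{Var}Z_j\le\frac{\sum_\ell p_\ell^2}{AA_j'}+\Big(\frac1A+\frac1{A_j'}\Big)\sum_\ell p_\ell\delta_\ell^2\le\frac{2L}{P_{j-1}}\left(\frac1{AA_j'}+\frac{2S_j}{\min(A,A_j')}\right).$$

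For $j\le k$ we have $P_j/P_{j-1}=\Lambda$ and $\min(A,A_j')\ge K$. For $j=k+1$ we have $P_j/P_{j-1}=2\sqrt a$ and, by (6.1), $\min(A,A_j')\ge K\sqrt a$. In both cases the choice of $K$ gives
$$\operatorname{Var}Z_j=O(L^{-2})\max(S_j,S_j^0)^2.$$
By Chebyshev's inequality, a union bound over the levels, and Lemma 6.4, the answer is correct with probability at least $0.9$.

**Query complexity.** By Lemma 6.1(ii), the expected number of candidates that reach filter $i$ of a given probe is $O^*(b/P_i)$. The expected number that survive all its filters is $O^*(1)$. So in expectation we compute $O^*(a)$ labels. Within each label computation, the cutoff in Algorithm 2 allows only $O^*(b/P_i)$ pivots to reach filter $i$.

There are three kinds of queries.

*Items to which a filter is applied.* Applying filter $i$ to an item reads $O^*(t_i)$ samples from that item. If $t_i>1$, then by (6.2) the total is $O^*(abt_i/P_i)=O^*(\sigma)$. If $t_i=1$, the same samples serve every application of a stage-$i$ filter to that item. There are $O^*(a+b)=O^*(\sigma)$ items altogether.

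*Setting up filters, deep tests and hashing.* These cost $O^*(h)$ per label, including the samples that a filter reads from its own item. The total is $O^*(ah)=O^*(\sigma)$, by (6.1).

*Pivots acting as opponents in Step 3 of Algorithm 1.*

- In part (a) we have $a=1$, so Lemma 6.2 gives a total of $O^*(\sigma)$.
- In part (b), the cutoff on $\lambda$ means that all filters together read $O^*(\chi u_j)$ samples from each pivot of stage $j$. The total is $O^*(\chi\sigma)$.
- In part (c) we have $\lambda=1$. Step 3 is used only if $u_j>t_j$, that is, if $u_j>n^{2/3}$. Then $P_ju_j\le\sigma$, and the total is $O^*(\sigma)$.

So, outside the negligible error events, the expected number of queries is $O^*(\sigma)$ in parts (a) and (c), and $O^*(\chi\sigma)$ in part (b). We stop the algorithm if it uses $100$ times this bound. This adds at most $0.01$ to the error probability and proves Theorem 1.1. ∎
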